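# Minimax Rates for Self-Baseline Counterfactual Shapley Credit Without a Simulator

Claude

*Autonomous unpublished manuscript*

**Keywords:** temporal credit assignment, counterfactual Shapley values, minimax estimation

## Abstract

Counterfactual Shapley values ($\phi$-values) divide the return of a trajectory among its actions. Existing estimators replay the trajectory in a resettable simulator. We determine how far this requirement can be removed.

We consider the self-baseline, an on-policy trajectory, and finite MDPs with a fixed start and nonnegative rewards summing to at most one. We assume that nonzero state transition probabilities under the policy are at least $\alpha$, and that actions with random outcomes have probability at most $1-\beta$. Let $\Lambda=1+\beta\log N/\log(1/\alpha)$.

From $N$ ordinary episodes, the minimax mean squared error is $\Theta(\Lambda^{-2})$ per action and $\Theta(\Lambda^{-1})$ summed over all actions. The upper bounds hold for every horizon and every number of states, and use only on-policy logs. The lower bounds hold even for adaptive exploration. With $M$ counterfactual simulations in addition, the per-action rate is $1/(\Lambda(\Lambda+M))$, up to a factor $O(\log(2+M/\Lambda))$.

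## 1 Introduction

Credit assignment in reinforcement learning (RL) asks which actions were responsible for an outcome. Li, Lee and Bareinboim (2026), building on Lee et al. (2025), give a causal answer. They replay the observed trajectory with some actions redrawn, and credit each action with its Shapley value in the resulting game. With $M$ replays, their estimator has mean squared error $O(1/M)$ per action. The first limitation they list is that replay needs a resettable simulator.

Ordinary episodes appear to be a poor substitute. Suppose an environment generates a random context during its first $m$ steps and remembers it afterwards. If $m\gg\log N$, none of $N$ other episodes is likely to reach the observed context. They then say nothing about what a different later action would have done. The effect of redrawing that one action cannot be estimated.

Shapley values behave differently. A coalition that redraws a fraction $\eta$ of the actions preserves the context with probability $e^{-\Theta(\eta m)}$. Shapley values average uniformly over $\eta$, so the unknown effect receives weight of order $1/m$.

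This calculation does not extend to general MDPs. A counterfactual can leave and rejoin the observed trajectory many times, and arbitrarily rare states can then receive constant credit (Proposition 5.3). We prove that its conclusion nevertheless holds on average over on-policy trajectories. Under the assumptions of Section 2, our contributions are as follows.

- **Credit at Rare States.** Ignoring the evidence at states of visitation probability at most $\delta$ changes the whole credit vector by $O(1/\log(1/\delta))$ in mean square, for fixed $\alpha,\beta$ (Theorem 3.2).
- **Optimal Estimation Without a Simulator.** Stitching logged episodes attains the minimax rates in $N$, $\alpha$ and $\beta$, with no dependence on the horizon or state space (Theorems 4.2 and 5.1).
- **The Value of Logs Given a Simulator.** For accuracy $\epsilon\ll1/\Lambda$, logs reduce the $O(\epsilon^{-2})$ replay count by a factor of order at least $\Lambda/\log(1/(\Lambda\epsilon))$ and at most $\Lambda$ (Corollary 5.2).

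Proofs are in Appendix A, and Appendix C discusses earlier work.

## 2 Preliminaries

Throughout, $c,C>0$ are absolute constants and logarithms are natural.

### 2.1 MDPs and Counterfactual Simulation

Fix a finite MDP with horizon $T$ and a Markov policy $\pi$. States include the time, so they form layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_T$, followed by one terminal state. An *outcome* $\omega=(x,y,s')$ at $s$ consists of an action, a reward and a next state. Its law $\mu_s$ under $\pi$ has finite support. Any discounting is included in the rewards. Let $d(s)$ be the probability that $\pi$ visits $s$.

The trajectory $\tau$ to be explained is an episode of $\pi$, with outcomes $\omega_t=(x_t,y_t,s_{t+1})$ and return $Y=\sum_ty_t$.

We use the counterfactual simulation of Li, Lee and Bareinboim with the self-baseline, which is the version they train with. Given a coalition $\mathbf z\in\{0,1\}^T$, start at $s_1$. At a state $s\in\mathcal S_t$, draw $\omega=(x,y,s')\sim\mu_s$ and apply the *reuse rule* before moving:

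$$\text{replace }\omega\text{ by }\omega_t\quad\text{if } s=s_t\text{ and }(z_t=0\text{ or }x=x_t).\tag{1}$$

This rule implements their Counterfactual Independence assumption. Write $Y^{\mathbf z}$ for the simulated return and $v(\mathbf z)=\mathbb E[Y^{\mathbf z}\mid\tau]$.

### 2.2 Counterfactual Shapley Values

The $\phi$-values are the Shapley values of the game $Y-v(\mathbf z)$. Let $\mathbb E_\eta$ average over independent $z_i\sim\mathrm{Bern}(\eta)$. For a game $g:\{0,1\}^T\to\mathbb R$, define

$$\Delta_t^\eta g=\mathbb E_\eta\big[g(\mathbf z^{t\leftarrow0})-g(\mathbf z^{t\leftarrow1})\big]=\mathbb E_\eta\Big[\frac{\eta-z_t}{\eta(1-\eta)}\,g(\mathbf z)\Big],\qquad \Phi_t^a(g)=\int_a^1\Delta_t^\eta g\,d\eta .\tag{2}$$

Write $\Phi=\Phi^0$. The formula of Owen (1972) states that $\phi=\Phi(v)$. We use the following standard consequence.

**Lemma 2.1 (Stability).** *For any random game $g$ and $a\in[0,1]$, $\ \mathbb E\|\Phi^a(g)\|_2^2\le10\max_{\mathbf z}\mathbb E[g(\mathbf z)^2]$.*

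### 2.3 Problem Class

**Definition 2.2.** For $0<\alpha\le1/4$ and $0<\beta\le1/2$, the class $\mathcal C(\alpha,\beta)$ contains the MDP–policy pairs with these properties.

1. Rewards are nonnegative, and every trajectory of positive probability has return at most $1$.
2. Every nonzero state-to-state transition probability under $\pi$ is at least $\alpha$.
3. If the reward or next state following $(s,x)$ is random, then $\pi(x\mid s)\le1-\beta$.

The horizon and the numbers of states and actions are unrestricted. Condition 3 is vacuous in deterministic environments. For $N\ge1$, set

$$L=\frac{\log N}{\log(1/\alpha)},\qquad\Lambda=1+\beta L.$$

## 3 Counterfactual Credit at Rare States

Logs describe only frequently visited states. We therefore ask what is lost by using the evidence in $\tau$ only at those states.

**Definition 3.1 (Anchored Game).** For a set $A$ of states, $v^A(\mathbf z)$ is the expected return, given $\tau$, of the simulation that applies rule (1) only at states in $A$.

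**Theorem 3.2 (Rare States).** *Consider a member of $\mathcal C(\alpha,\beta)$. Let $A$ be a random set independent of $\tau$, and let $\vartheta=\max_s\sqrt{d(s)}\,\mathbb P(s\notin A)$. For all $t$, all real $k>0$ and all $a\in[0,1]$,*

$$\mathbb E\big[\Phi^a_t(v-v^A)^2\big]\le\alpha^{-2k}\vartheta+\frac{e^{-2\beta ka}}{(\beta k)^2},\qquad \mathbb E\|\Phi(v-v^A)\|_2^2\le\alpha^{-2k}\vartheta+\frac1{\beta k}.$$

The proof writes the return as a function of independent variables, one for each state. Hypercontractivity shows that rare states enter almost entirely through interactions of high order. In an interaction of order $k$, the Shapley value gives each participant a share of at most $1/(\beta k)$.

For example, take $\delta\in(0,1)$, $A=\{s:d(s)>\delta\}$ and $k=\log(1/\delta)/(8\log(1/\alpha))$. Steps outside $A$ are null players in $v^A$, so

$$\mathbb E\sum_{t:\,d(s_t)\le\delta}\phi_t^2\ \le\ \delta^{1/4}+\frac{8\log(1/\alpha)}{\beta\log(1/\delta)} .$$

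This holds even when almost every step of the trajectory is at a rare state.

## 4 Estimating Counterfactual Credit from Logged Episodes

**Stitched Estimation.** Suppose we have $N$ episodes of $\pi$, independent of each other and of $\tau$. We replace simulator draws by logged outcomes.

> **Algorithm 1: Stitched Shapley Estimation** (for $N\ge16$)
>
> 1. Set $r=\lfloor N^{1/4}\rfloor$. Let $A$ contain the states visited by at least two of the first $r$ episodes.
> 2. Let $\mathcal B_s$ be the multiset of outcomes at $s$ in the remaining $n=N-r$ episodes.
> 3. Call step $t$ *supported* if $s_t\in A$ and at least $r$ outcomes in $\mathcal B_{s_t}$ lead to $s_{t+1}$.
> 4. Let $\hat v(\mathbf z)$ be the expected return of the simulation that draws uniformly from $\mathcal B_s$ at each state $s$ and applies rule (1) only at supported steps.
> 5. Return $\hat\phi=\Phi(\hat v)$.

The stitched simulation never reaches a nonterminal state without data. For $N<16$, set $\hat v=0$. The algorithm does not need to know $\pi$, $\alpha$ or $\beta$.

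**Proposition 4.1 (Stitching Error).** *On $\mathcal C(\alpha,\beta)$, for $N\ge16$ and every $\mathbf z$,*

$$\mathbb E\big[(\hat v(\mathbf z)-v^A(\mathbf z))^2\big]\le\frac{13}{r\alpha^2}.$$

On a long trajectory, some anchors will be unsupported by chance. The proof bounds their combined effect without a union bound over time.

**Theorem 4.2 (Estimation Without a Simulator).** *Algorithm 1 uses $O(NT^2)$ arithmetic operations. On every member of $\mathcal C(\alpha,\beta)$,*

$$\max_t\mathbb E(\hat\phi_t-\phi_t)^2\le\frac C{\Lambda^2},\qquad\mathbb E\|\hat\phi-\phi\|_2^2\le\frac C\Lambda ,$$

*where expectations are over $\tau\sim\pi$ and the logs.*

**Adding Simulations.** By Theorem 3.2, the remaining error comes mainly from small $\eta$. If a simulator is available, we spend its budget there.

Fix $a\in(0,1]$ and let $c_a=2\arcsin\sqrt a$. For $j=1,\dots,M$, draw $\eta_j$ with density $1/(c_a\sqrt{\eta(1-\eta)})$ on $(0,a)$. Then draw $\mathbf z^j\sim\mathrm{Bern}(\eta_j)^{T}$ and run one counterfactual simulation. Set

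$$\tilde\phi_t=\hat\phi_t+\frac{c_a}M\sum_{j=1}^M\frac{\eta_j-z^j_t}{\sqrt{\eta_j(1-\eta_j)}}\big(Y^{\mathbf z^j}-\hat v(\mathbf z^j)\big).\tag{3}$$

For $a=0$, set $\tilde\phi=\hat\phi$. The same $M$ simulations serve all $T$ actions.

**Theorem 4.3 (Logs and Simulations).** *For every $N\ge1$ and $M\ge0$, there is an $a$ depending only on $\Lambda$ and $M$ such that, on $\mathcal C(\alpha,\beta)$,*

$$\max_t\mathbb E(\tilde\phi_t-\phi_t)^2\le\frac{C\log(2+M/\Lambda)}{\Lambda(\Lambda+M)}.$$

## 5 Hard Instances

### 5.1 Hidden Context

The lower bound allows more than our estimators use. A *learner* knows $\pi$ and sees $\tau$. It may run $N$ episodes from $s_1$ with any actions, and $M$ counterfactual simulations with any coalitions. It makes all choices adaptively, observes every run in full, and outputs a vector $\bar\phi$.

**Theorem 5.1 (Lower Bound).** *Fix $\alpha,\beta$ as in Definition 2.2, $N\ge1$ and $M\ge0$. For every learner, some member of $\mathcal C(\alpha,\beta)$ with two actions and horizon $O(1+\log N)$ satisfies*

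$$\max_t\mathbb E(\bar\phi_t-\phi_t)^2\ge\frac c{\Lambda(\Lambda+M)},\qquad\mathbb E\|\bar\phi-\phi\|_2^2\ge\frac c{\Lambda+M}.$$

At $M=0$, both bounds match Theorem 4.2. Adaptive exploration therefore improves on passive logs by at most a constant factor in worst-case error. Since $\Lambda\to1$ as $\alpha\to0$ or $\beta\to0$, neither Condition 2 nor Condition 3 can be dropped. Inverting the bounds gives the following.

**Corollary 5.2 (Sample Complexity).** *Over $\mathcal C(\alpha,\beta)$, let $\epsilon\le c$ be the target root mean squared error.*

1. *Without a simulator, the necessary and sufficient number of episodes is $(1/\alpha)^{\Theta(1/(\beta\epsilon))}$ for error $\epsilon$ at each action. It is $(1/\alpha)^{\Theta(1/(\beta\epsilon^2))}$ for Euclidean error $\epsilon$.*
2. *Given $N$ episodes, error $\epsilon$ at each action needs no simulations if $\epsilon\ge C/\Lambda$. If $\epsilon\le c/\Lambda$, the optimal number of simulations lies between $c/(\Lambda\epsilon^2)$ and $C\log(1/(\Lambda\epsilon))/(\Lambda\epsilon^2)$.*

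### 5.2 Repeated Lock

The guarantee of Theorem 4.2 cannot hold for each trajectory separately.

**Proposition 5.3 (Atypical Trajectories).** *For every $N$, there are two deterministic MDPs with a uniform policy on two actions, both in $\mathcal C(1/4,1/2)$, and a trajectory $\tau$ possible in both, with the following property. Given this $\tau$ and $N$ on-policy logs, every estimator of $\phi_T$ has mean squared error at least $c$ in one of the two MDPs.*

## 6 Conclusion

Within $\mathcal C(\alpha,\beta)$, self-baseline $\phi$-values of on-policy trajectories can be estimated from ordinary episodes, uniformly over all horizons and state spaces. The optimal number of episodes is exponential in $1/\epsilon$, whereas $O(\epsilon^{-2})$ simulations suffice. Resets are therefore unnecessary for uniform consistency, but necessary for polynomial worst-case sample complexity.

---

# Supplementary Materials

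**Appendix Contents:** A. Proofs; B. Limitations and Future Work; C. Comparison with Earlier Methods.

## A Proofs

### A.1 Notation

Let $\xi=(\xi_s)_s$ be a table of independent outcomes $\xi_s\sim\mu_s$. Following the table from $s$ gives a path with return $F_s(\xi)$. We take $\tau$ to be the path from $s_1$, and write $F=F_{s_1}$. Given $\tau$, the entries off this path are still independent with laws $\mu_s$.

Let $I_s(\xi)$ indicate that $\tau$ visits $s$. For $s\in\mathcal S_t$, the function $I_s$ depends only on layers before $t$, and $F_s$ only on layers from $t$ onward.

We use the following operators on functions of the table.

- $E_s$ averages over $\xi_s$, and $D_s=\mathrm{Id}-E_s$.
- $E^A=\prod_{s\notin A}E_s$ averages over all entries outside $A$.
- $K_s$ averages over the following update: draw $\omega\sim\mu_s$, and replace $\xi_s$ by $\omega$ unless their actions agree.
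- $K^{\mathbf z}=\prod_{t:z_t=1}\prod_{s\in\mathcal S_t}K_s$.
- $\mathcal N_\rho=\prod_s(\rho\,\mathrm{Id}+(1-\rho)E_s)$ is the usual noise operator.

For a function $g$ of one outcome $\omega$ with action $x$,

$$K_sg(\omega)=\mathbb Eg+\pi(x\mid s)\big(g(\omega)-\mathbb E[g\mid x]\big).\tag{4}$$

In particular, $K_s$ preserves $\mu_s$. Given $\tau$, updated entries off the path are therefore independent with laws $\mu_s$, while updated entries on the path follow rule (1). Hence, for fixed $A$,

$$v(\mathbf z)=\mathbb E[K^{\mathbf z}F\mid\tau],\qquad v^A(\mathbf z)=\mathbb E[K^{\mathbf z}E^AF\mid\tau].\tag{5}$$

We use the following case of the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10). *On a finite product probability space whose coordinates have all atoms of mass at least $\alpha$, every $g$ satisfies $\|\mathcal N_\rho g\|_2\le\|g\|_{4/3}$ for $\rho=\alpha^{1/4}/\sqrt3$.*

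Fix this $\rho$. Since $\alpha\le1/4$, we have $\rho\le1/2$ and $\rho^{-2}\le\alpha^{-2}$.

### A.2 Problem Setting (Section 2)

**Proof of Lemma 2.1.** The functions $(\eta-z_t)/\sqrt{\eta(1-\eta)}$ are orthonormal under $\mathbb E_\eta$. By (2) and Bessel's inequality,

$$\sum_t(\Delta_t^\eta g)^2\le\frac{\mathbb E_\eta[g^2]}{\eta(1-\eta)}.$$

Take expectations and apply Minkowski's integral inequality. The claim follows from $\big(\int_0^1(\eta(1-\eta))^{-1/2}d\eta\big)^2<10$. ∎

### A.3 Rare States (Section 3)

**Lemma A.1 (Variance Budget).** $\sum_sd(s)\,\|\mathcal N_\rho D_sF_s\|_2^2\le1$.

*Proof.* Fix $\xi$. Form $\xi'$ by independently keeping each entry with probability $\rho$ and redrawing it otherwise. The path of $\xi'$ is a Markov chain. It visits $s$ with probability $\mathcal N_\rho I_s(\xi)$ and has value function $W_s=\mathcal N_\rho F_s(\xi)$.

For $\omega=(x,y,s')$, let $g_s(\omega)=y+W_{s'}$, and put $a_s=g_s(\xi_s)-\mathbb E_{\mu_s}g_s$. Then $W_s=\mathbb E_{\mu_s}g_s+\rho a_s$. The function $g_s$ depends only on later layers of the table, so

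$$\mathcal N_\rho D_sF_s=D_sW_s=\rho a_s.$$

Conditioning on whether the entry is kept shows that $\mathrm{Var}(g_s(\xi'_s)\mid\xi)\ge\rho(1-\rho)a_s^2\ge\rho^2a_s^2$. The variance of a return is the expected sum of these one-step variances along the path. Thus

$$\sum_s(\mathcal N_\rho I_s)(\mathcal N_\rho D_sF_s)^2\le\mathrm{Var}(F(\xi')\mid\xi)\le1.$$

The two factors in each term depend on disjoint layers, and the first has mean $d(s)$. Taking expectations proves the lemma. ∎

**Proof of Theorem 3.2.** For fixed $A$, let $G=F-E^AF$, so that $\|G\|_2\le1$.

*Step 1: An eigenbasis.* By (4), $L^2(\mu_s)$ is the orthogonal sum of the following spaces, on which $K_s$ acts as a scalar:

- the constants, with eigenvalue $1$;
- the mean-zero functions of the action, with eigenvalue $0$;
- for each action $x$, the mean-zero functions supported on outcomes with action $x$, with eigenvalue $\pi(x\mid s)$.

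The last space is trivial when $(s,x)$ has a deterministic outcome. By Condition 3, there is an orthonormal eigenbasis consisting of $1$ and functions with eigenvalues in $[0,1-\beta]$.

Products of these functions form an orthonormal basis $\{\chi\}$ for functions of the table. Let $|\chi|$ be the number of nonconstant factors, so that $\mathcal N_\rho\chi=\rho^{|\chi|}\chi$. Write $G=\sum_\chi G_\chi\chi$.

*Step 2: Low orders have little weight.* The entry $\xi_s$ affects $F$ only when the path visits $s$, so $D_sF=I_s\cdot D_sF_s$. The factors depend on disjoint layers. Moreover, $I_s$ depends only on next-state components, whose atoms have mass at least $\alpha$. Hypercontractivity gives

$$\|\mathcal N_\rho D_sF\|_2^2=\|\mathcal N_\rho I_s\|_2^2\,\|\mathcal N_\rho D_sF_s\|_2^2\le d(s)^{3/2}\|\mathcal N_\rho D_sF_s\|_2^2.$$

The function $G$ consists of the terms of $F$ that have a nonconstant factor outside $A$. Hence $\|\mathcal N_\rho G\|_2^2\le\sum_{s\notin A}\|\mathcal N_\rho D_sF\|_2^2$. Averaging over $A$ and applying Lemma A.1 gives $\mathbb E_A\|\mathcal N_\rho G\|_2^2\le\vartheta$. Therefore

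$$\mathbb E_A\sum_{|\chi|\le k}G_\chi^2\le\rho^{-2k}\vartheta\le\alpha^{-2k}\vartheta.\tag{6}$$

*Step 3: High orders receive small shares.* The function $F$ is a linear combination of path indicators, each involving one entry per layer. So every $\chi$ occurring in $G$ has at most one nonconstant factor per layer. For such a $\chi$,

$$K^{\mathbf z}\chi=\prod_t(1-b_tz_t)\,\chi,$$

where exactly $|\chi|$ of the numbers $b_t$ are nonzero, and these lie in $[\beta,1]$. Applying $\Phi_t^a$ to the scalar factor gives

$$m^a_t(\chi)=\int_a^1b_t\prod_{i\ne t}(1-\eta b_i)\,d\eta\ \ge0.$$

These shares satisfy $\sum_tm_t^a(\chi)\le\sum_tm_t^0(\chi)=1-\prod_t(1-b_t)\le1$. If $|\chi|>k$, they also satisfy

$$m_t^a(\chi)\le\int_a^1(1-\beta\eta)^{|\chi|-1}d\eta\le\frac{e^{-\beta ka}}{\beta k},\qquad\text{and hence}\qquad\sum_tm_t^0(\chi)^2\le\frac1{\beta k}.$$

*Step 4: Combining the bounds.* By (5),

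$$\Phi_t^a(v-v^A)=\mathbb E\Big[\sum_\chi m_t^a(\chi)G_\chi\chi\ \Big|\ \tau\Big].$$

By Jensen's inequality and Parseval's identity, its second moment is at most $\sum_\chi m_t^a(\chi)^2G_\chi^2$. Split this sum at $|\chi|=k$ and apply (6) and Step 3. This proves the first claim. Summing over $t$ before splitting proves the second. ∎

### A.4 Estimation (Section 4)

Let $\iota(s)=\mathbb E|F_s(\xi)-F_s(\xi^{s\leftarrow\omega})|$, where $\omega\sim\mu_s$ is an independent replacement for $\xi_s$.

**Lemma A.2 (Collision Budget).** $\sum_sd(s)^2\iota(s)\le2$.

*Proof.* Run two independent episodes, and cut time into segments at every layer where they share a state. A segment starts at $s$ with probability $d(s)^2$.

Given this event, the expected absolute difference between their rewards in the segment is $\iota(s)$. Indeed, the two paths defining $\iota(s)$ read independent outcomes until they meet again, and coincide afterwards.

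The segments are disjoint and rewards are nonnegative. The absolute differences therefore sum to at most the sum of the two returns, which is at most $2$. ∎

**Proof of Proposition 4.1.** Fix $\mathbf z$, and initially condition on $A$ and $\tau$. Below, "the logs" means the last $n$ episodes. Note that $n\ge N/2\ge r^4/2\ge r\ge2$.

Let $\sigma_s(\omega)$ be the result of applying rule (1) if $s\in A$, and let it be $\omega$ otherwise. Let $V$ be the value function of the true anchored simulation. For $\omega=(x,y,s')$, put $q(\omega)=y+V(s')$. Then

$$V(s)=\mathbb E_{\omega\sim\mu_s}\,q(\sigma_s(\omega)),\qquad V(s_1)=v^A(\mathbf z).$$

Let $\nu(s)$ be the variance of $q(\sigma_s(\omega))$ under $\mu_s$.

*Step 1: No logged outcome has large weight.* Let $p(s)$ be the probability, given the logs, that the stitched simulation visits $s$. We show by induction over layers that

$$p(s)\le|\mathcal B_s|/r.\tag{7}$$

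This holds at $s_1$ because $n\ge r$. If it holds in layer $t$, each logged outcome of that layer is drawn with probability at most $1/r$.

Consider $s'\in\mathcal S_{t+1}$. If $s'=s_{t+1}$ and step $t$ is supported, then $|\mathcal B_{s'}|\ge r$ and (7) is immediate. Otherwise, reaching $s'$ requires drawing one of the $|\mathcal B_{s'}|$ logged outcomes that lead there, which again gives (7).

*Step 2: Decomposing the error.* Run one stitched simulation. At step $t$, let $\hat s_t$ be its state, $\hat\omega_t$ its drawn outcome and $\tilde\omega_t$ the outcome it executes. Let $U_t$ be its reward before step $t$ plus $V(\hat s_t)$. Then $U_{t+1}=U_t+J_t+Z_t$, where

$$J_t=q(\sigma_{\hat s_t}(\hat\omega_t))-V(\hat s_t),\qquad Z_t=q(\tilde\omega_t)-q(\sigma_{\hat s_t}(\hat\omega_t)).$$

Put $\zeta=\sum_t\mathbb E|Z_t|$. Given the logs and the simulation before step $t$, the draw $\hat\omega_t$ has law $\mu_{\hat s_t}$. So $J_t$ has conditional mean zero and conditional variance $\nu(\hat s_t)$.

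Every stitched path has positive probability in the MDP. By Condition 1, $U_t$, $U_t+J_t$ and $U_{t+1}$ all lie in $[0,1]$. Hence $U_{t+1}^2\ge(U_t+J_t)^2-2|Z_t|$. Taking expectations and summing gives

$$\mathbb E\sum_sp(s)\nu(s)=\sum_t\mathbb EJ_t^2\le1+2\zeta.\tag{8}$$

Next, average over the simulation's own randomness:

$$\bar J_t=\mathbb E[J_t\mid\text{logs}]=\sum_{s\in\mathcal S_t:\,\mathcal B_s\neq\emptyset}\frac{p(s)}{|\mathcal B_s|}\sum_{\omega\in\mathcal B_s}\big(q(\sigma_s(\omega))-V(s)\big).$$

For $s\in\mathcal S_t$, both $p(s)$ and $|\mathcal B_s|$ are determined by logged outcomes before layer $t$. Given those outcomes, the inner summands are independent and centered. So the $\bar J_t$ are martingale differences. By (7) and (8), their sum $\bar J$ satisfies

$$\mathbb E\bar J^2=\mathbb E\sum_{s:\,\mathcal B_s\ne\emptyset}\frac{p(s)^2}{|\mathcal B_s|}\nu(s)\le\frac{1+2\zeta}r.$$

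The error $u=\hat v(\mathbf z)-v^A(\mathbf z)$ equals $\bar J+\bar Z$, where $\bar Z=\mathbb E[\sum_tZ_t\mid\text{logs}]$. Since $|u|\le1$, we have $u^2\le u\bar J+|\bar Z|\le(u^2+\bar J^2)/2+|\bar Z|$. Therefore

$$\mathbb Eu^2\le\frac{1+2\zeta}r+2\zeta\le\frac1r+3\zeta.\tag{9}$$

*Step 3: Unsupported anchors.* The term $Z_t$ vanishes unless $\hat s_t=s_t\in A$ and step $t$ is unsupported. In that case $|Z_t|\le|q(\hat\omega_t)-q(\omega_t)|$. By (7),

$$\mathbb E\big[|Z_t|\mid\text{logs}\big]\le\frac{\mathbf 1\{s_t\in A,\ t\text{ unsupported}\}}r\sum_{\omega\in\mathcal B_{s_t}}|q(\omega)-q(\omega_t)|.$$

Consider the contribution of one logged episode. It requires that episode to visit $s_t$, and fewer than $r$ of the other episodes to move from $s_t$ to $s_{t+1}$. The latter count is independent of the chosen episode and has law $X\sim\mathrm{Bin}(n-1,\lambda)$, with $\lambda\ge\alpha d(s_t)$. It satisfies

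$$\mathbb P(X<r)\le\mathbb E\frac{r(r+1)}{(X+1)(X+2)}\le\frac{r(r+1)}{n(n+1)\lambda^2}\le\frac{2r^2}{(n\alpha d(s_t))^2}.$$

Summing over the $n$ episodes gives

$$\mathbb E|Z_t|\le\mathbf 1\{s_t\in A\}\,\frac{2r}{n\alpha^2d(s_t)}\ \mathbb E_{\omega\sim\mu_{s_t}}|q(\omega)-q(\omega_t)|.\tag{10}$$

*Step 4: Averaging over $\tau$ and $A$.* Keep $A$ fixed and let $s\in\mathcal S_t$. As in (5), $q(\omega)=\mathbb E[Q_\omega\mid\tau]$, where $Q_\omega=K^{\mathbf z}E^A(y+F_{s'})$ depends only on layers after $t$.

The indicator $I_s$, the entry $\xi_s$ and those layers are independent. The operator $K^{\mathbf z}E^A$ is a measure-preserving Markov operator, so it contracts $L^1$. With $\omega,\omega'\sim\mu_s$ independent, Jensen's inequality gives

$$\mathbb E\big[\mathbf 1\{s_t=s\}\,|q(\omega)-q(\omega_t)|\big]\le d(s)\,\mathbb E_{\omega,\omega'}\|Q_\omega-Q_{\omega'}\|_1\le d(s)\iota(s).$$

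This bound does not depend on $A$. Also, $\mathbb P(s\in A)\le r^2d(s)^2/2$. Combining these facts with (10) and Lemma A.2,

$$\mathbb E\zeta\le\frac{r^3}{n\alpha^2}\sum_sd(s)^2\iota(s)\le\frac{2r^3}{n\alpha^2}\le\frac4{r\alpha^2}.$$

Averaging (9) proves the proposition. ∎

**Proof of Theorem 4.2.** If $\Lambda\le33$, both bounds follow from Lemma 2.1, because $|v-\hat v|\le1$. Assume $\Lambda>33$. Then $L\ge2(\Lambda-1)\ge\max(\Lambda,64)$, so $N\ge16$ and $r\ge N^{1/4}/2$.

For $X\sim\mathrm{Bin}(r,d(s))$,

$$\mathbb P(s\notin A)=\mathbb P(X\le1)\le\mathbb E\frac2{X+1}\le\frac2{r\,d(s)}.$$

A probability is at most its square root, so $\vartheta\le\sqrt{2/r}\le2N^{-1/8}$. Choose $k=L/32$. Then

$$\alpha^{-2k}\vartheta\le2N^{-1/16},\qquad\frac{13}{r\alpha^2}\le26N^{-1/16},\qquad\beta k\ge\frac\Lambda{33},\qquad N^{-1/16}=\alpha^{L/16}\le2^{-\Lambda/8}.$$

Apply Theorem 3.2 to $v-v^A$. Apply Lemma 2.1 and Proposition 4.1 to $v^A-\hat v$. For every $a\in[0,1]$, we obtain

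$$\mathbb E\big[\Phi_t^a(v-\hat v)^2\big]\le C2^{-\Lambda/8}+\frac{Ce^{-2a\Lambda/33}}{\Lambda^2}.\tag{11}$$

Likewise, $\mathbb E\|\Phi(v-\hat v)\|_2^2\le C2^{-\Lambda/8}+C/\Lambda$. Together with (11) at $a=0$, this gives both error bounds.

For the running time, fix $\eta$. Averaging the stitched simulation over $\mathbf z$ gives a Markov chain with $O(NT)$ transitions. The quantity $\Delta_t^\eta\hat v$ is the probability of visiting $s_t$ times the difference between its values under $z_t=0$ and $z_t=1$. One forward pass and one backward pass compute this for all $t$. Each is a polynomial in $\eta$ of degree less than $T$, so a quadrature rule with $T$ nodes integrates it exactly. ∎

**Proof of Theorem 4.3.** If $M\le\Lambda$, take $a=0$ and use Theorem 4.2. Suppose $M>\Lambda$, and let $\ell=\log(2+M/\Lambda)$. It suffices to prove the bound $C\ell/(\Lambda M)$.

Given $\tau$ and the logs, the correction in (3) has mean $\int_0^a\Delta_t^\eta(v-\hat v)\,d\eta$. Its variance is at most $c_a^2/M\le10a/M$. Therefore

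$$\mathbb E(\tilde\phi_t-\phi_t)^2\le\frac{10a}M+\mathbb E\big[\Phi_t^a(v-\hat v)^2\big].$$

If $\ell\ge\Lambda/64$, take $a=1$. The second term vanishes, and the first is at most $640\ell/(\Lambda M)$.

Otherwise $\Lambda>64\log2>33$. Take $a=33\ell/\Lambda<1$, so the first term is $330\ell/(\Lambda M)$. In (11), we have $e^{-2a\Lambda/33}=e^{-2\ell}\le\Lambda/M$. Finally, $M\le\Lambda e^{\Lambda/64}$ implies $2^{-\Lambda/8}\le C/(\Lambda M)$. ∎

### A.5 Hard Instances (Section 5)

Suppose two observation laws $P,P'$ correspond to targets $\psi,\psi'$. Integrating $(\bar\psi-\psi)^2+(\bar\psi-\psi')^2\ge(\psi-\psi')^2/2$ against $\min(P,P')$ shows that every estimator $\bar\psi$ satisfies

$$\mathbb E_P(\bar\psi-\psi)^2+\mathbb E_{P'}(\bar\psi-\psi')^2\ge\tfrac12(\psi-\psi')^2\big(1-\mathrm{TV}(P,P')\big).\tag{12}$$

**Proof of Theorem 5.1.**

*Step 1: Construction.* Set

$$B=\lfloor1/\alpha\rfloor,\qquad m=\lceil2L\rceil,\qquad h=\lceil\Lambda\rceil,\qquad T=m+h+1,\qquad\delta^2=\frac h{176(h+M)}.$$

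Then $\delta\le1/4$. Also $B\ge\alpha^{-1/2}$, so $B^m\ge N$. The actions are $0$ and $1$. Each step before $T$ emits a symbol, and the state is the string of symbols emitted so far.

- **Context steps, $t\le m$.** The policy chooses action $1$ with probability $\beta$. The symbol is uniform on $B$ values under either action.
- **Hidden steps, $m<t\le m+h$.** The policy is uniform. The symbol has law $\mathrm{Bern}(1/2+\delta\,\theta(s,x))$, for unknown signs $\theta(s,x)\in\{\pm1\}$.
- **Final step.** The policy is uniform, and the reward equals the action.

All other rewards are zero. Every choice of signs gives a member of $\mathcal C(\alpha,\beta)$.

*Step 2: The credits.* A simulation that leaves the states of $\tau$ never returns before termination, and it earns $1/2$ in expectation. Hence

$$v(\mathbf z)=\tfrac12+\big(Y-\tfrac12\big)\prod_t(1-b_tz_t),\qquad\phi_t=\big(Y-\tfrac12\big)\,b_t\int_0^1\prod_{i\ne t}(1-\eta b_i)\,d\eta.$$

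Here $b_T=1$. At a context step, $b_t=(1-\pi(x_t\mid s_t))(1-1/B)$. At a hidden step, $b_t=\frac12(\frac12\pm\delta\theta_t)$, where $\theta_t=\theta(s_t,1-x_t)$ and the observed symbol determines the sign $\pm$.

Let $\Gamma=h+1+\sum_{i\le m}b_i$, which is determined by $\tau$. Since $\prod_{i\ne t}(1-\eta b_i)\ge\max(0,1-\eta\Gamma)$, the integral is at least $1/(2\Gamma)$. Flipping $\theta_t$ changes $b_t$ by $\delta$ and leaves this integral unchanged. It therefore changes $\phi_t$ by at least $\delta/(4\Gamma)$. Moreover,

$$\mathbb E\Gamma\le h+1+2\beta m\le5\Lambda.$$

*Step 3: Available information.* Draw all signs independently and uniformly. The likelihood of $\tau$ does not involve the $h$ signs $\theta_t$. Condition on $\tau$ and all other signs. The vector $\boldsymbol\theta=(\theta_t)$ remains uniform. Let $P_{\boldsymbol\theta}$ be the law of the learner's observations.

Call a draw from the pair $(s_t,1-x_t)$ at a hidden step a *probe* of $t$. The observations depend on $\theta_t$ only through these probes.

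Whatever its actions, an ordinary episode reaches $s_{m+1}$ with probability $B^{-m}\le1/N$. So at most $M+1$ runs reach it in expectation. Each probe makes its run leave $\tau$ permanently with probability at least $1/4$, and each run can leave only once. Under every $\boldsymbol\theta$, the expected total number of probes is therefore at most $4(M+1)$.

The KL divergence between the two laws of one probe is at most $4\delta^2/(1/4-\delta^2)\le22\delta^2$. Let $\boldsymbol\theta^{(t)}$ denote $\boldsymbol\theta$ with coordinate $t$ flipped. The chain rule gives

$$\frac1h\sum_{t=m+1}^{m+h}\mathrm{KL}\big(P_{\boldsymbol\theta}\,\|\,P_{\boldsymbol\theta^{(t)}}\big)\le\frac{88\delta^2(M+1)}h\le\frac12.$$

By Pinsker's and Jensen's inequalities, the average of the corresponding total variation distances is at most $1/2$.

*Step 4: The risk.* Apply (12) to each pair $\boldsymbol\theta,\boldsymbol\theta^{(t)}$, and average over $\boldsymbol\theta$ and $t$. The conditional mean squared error, averaged over hidden steps, is at least $\delta^2/(128\Gamma^2)$. Removing the conditioning and using Jensen's inequality,

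$$\frac1h\sum_{t=m+1}^{m+h}\mathbb E(\bar\phi_t-\phi_t)^2\ge\frac{\delta^2}{3200\Lambda^2}\ge\frac c{\Lambda(\Lambda+M)}.$$

Some fixed choice of signs attains at least this average. Both claims follow, the second because $h\ge\Lambda$. ∎

**Proof of Proposition 5.3.** The MDP has $R$ rounds of $j+1$ steps, followed by a final step, where $R=1+\lceil(4/3)^j\rceil$. Apart from the time, the state is *trying*, *failed* or *won*. The last is absorbing. Every round starts in *trying* unless the agent has already won.

During the first $j$ steps of a round, action $1$ changes *trying* to *failed*, which lasts until the round ends. On the last step of a round, action $1$ changes *trying* to *won*. At the final step, *won* pays $1$ for action $0$ and $\theta\in\{0,1\}$ for action $1$. All other rewards are zero. The two values of $\theta$ give the two MDPs.

Let $\tau$ take action $0$ everywhere except on the last step of round $R$. Let $w(\eta)$ be the probability that the simulation wins when $\mathbf z\sim\mathrm{Bern}(\eta)^T$. Then

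$$\phi_T=\frac{1-\theta}2\int_0^1w(\eta)\,d\eta.$$

In each of the first $R-1$ rounds, a simulation that has not yet won starts on $\tau$. It wins that round with probability $(1-\eta/2)^j\eta/2$. For $\eta\in[1/4,1/2]$, this is at least $(3/4)^j/8$, so $w(\eta)\ge1-e^{-1/8}$. The two values of $\phi_T$ thus differ by more than $1/80$.

An on-policy episode wins with probability at most $R2^{-j-1}$, which tends to zero as $j\to\infty$. For large $j$, the laws of $N$ logs in the two MDPs are within total variation distance $1/2$. Inequality (12) completes the proof. ∎

## B Limitations and Future Work

**Scope.** The results concern the self-baseline under Counterfactual Independence, with a fixed initial state and exactly observed states. The upper bounds need logs from the policy being explained, so they do not cover a buffer collected under older policies. The rates are worst-case rates, and the constants are not optimized. We report no experiments and make no claim about policy optimization.

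**Future work.** The rates without a simulator are sharp up to absolute constants. So is the per-action rate when $M=O(\Lambda)$. For larger $M$, we have not closed the factor $\log(2+M/\Lambda)$ between Theorems 4.3 and 5.1.

## C Comparison with Earlier Methods

**A. Counterfactual replay.** Li, Lee and Bareinboim (2026) define the game studied here and prove the $O(1/M)$ guarantee with a simulator. Shah (2026) and Glass et al. (2026) also obtain step-level credit by re-executing a run. To our knowledge, no earlier work gives a reset-free guarantee for $\phi$-values that is uniform in the horizon and state space, or a matching lower bound.

**B. Shapley estimation.** Li, Yu and Low (2026) estimate the Shapley vector of a bounded $T$-player game to Euclidean error $\epsilon$ with $O(T/\epsilon^2)$ coalition queries. Balkanski et al. (2017) use random coalitions labeled with their values. Both settings provide evaluations of the target game, whereas our logs are independent of the trajectory that defines it. Estimator (3) uses the surrogate-plus-residual idea of Witter et al. (2025). Its sampling density is a truncated continuous version of the proposal of Li, Lee and Bareinboim.

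**C. Trajectory stitching.** Fonteneau et al. (2010) assemble artificial trajectories from logged transitions. Cheikhi and Russo (2023) quantify the asymptotic benefit of pooling trajectories in a fixed Markov reward process. Feng et al. (2025) compare actions at repeated states, and we borrow the term "anchor" from them. These works estimate values or advantages.

**D. Proof techniques.** The outcome table is a response-variable representation in the sense of Balke and Pearl (1994). Discarding variables of small influence by hypercontractivity is the method of Kahn, Kalai and Linial (1988) and Friedgut (1998). Kalai (2004) connects influences, thresholds and Shapley values in monotone voting games. Lemma A.1 uses the total-variance identity familiar from Azar et al. (2013). Lemma A.2 is in the spirit of collision arguments for branching programs (Steinberger, 2013). The lower bound follows Assouad's method (Tsybakov, 2009).
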